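\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{Exa}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\gph}{\mbox{\rm gph}\,}
\newcommand{\epi}{\mbox{\rm epi}\,}
\newcommand{\dist}{\mbox{\rm dist}}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}

\title{Bypassing Activity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active constraints are usually identified in order to converge fast. We show
that, for a broad class of composite problems, fast convergence needs no
identification. The objective is $h\circ c$, where $c$ is smooth and $h$ is
semi-algebraic and convex or, more generally, prox-regular. Each solution of
the proximal linearized subproblem supplies one linear equation, a form of
Euler's identity, that the unknown minimizer and optimal value nearly satisfy.
A simple local method built on these equations reaches accuracy $\epsilon$
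after $C\log\log(1/\epsilon)$ subproblems, using only first derivatives of $c$,
under the error bound that ordinarily gives linear convergence. Solutions need
not be isolated, multipliers need not be unique, and neither strict
complementarity nor partial smoothness is assumed. The constant $C$ does not
depend on how close the problem is to a change of activity. The result applies
at every minimizer satisfying transversality and quadratic growth. For
nonlinear programs, a variant converges quadratically, even on problems where
no convex SQP method can converge superlinearly.
\end{abstract}

\section{Introduction} \label{sec:intro}

We consider the composite optimization problem
\[
\min_x\; F(x) := h\big(c(x)\big),
\]
where $c\colon\R^n\to\R^m$ is smooth and $h\colon\R^m\to\R\cup\{+\infty\}$ is
lower semicontinuous, together with the proximal subproblem
\begin{equation} \label{pls}
\min_d\; h\big(c(x)+\nabla c(x)d\big)+\frac{\mu}{2}|d|^2 .
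\end{equation}
Lewis and Wright \cite{LW11} showed that, near a critical point $\bar x$
satisfying the transversality condition
\begin{equation} \label{cq}
\partial^\infty h\big(c(\bar x)\big)\cap N\big(\nabla c(\bar x)^*\big)=\{0\},
\end{equation}
this subproblem reveals pieces of the graph of $\partial h$ on which the
criticality conditions can be solved. (Our notation follows \cite{RW98}, and
$N(\cdot)$ is the null space.) Such information is wanted as a route to fast
local convergence, and their paper closes by suggesting a second-order term in
(\ref{pls}). Here we show that, for semi-algebraic $h$, the subproblem as it
stands already contains enough information for fast convergence.

We work under the following blanket assumption.

\begin{assumption} \label{blanket}
The set $U\subset\R^n$ is an open ball of diameter at most one, and the
numbers $L,\nu,\rho\ge0$ and $\mu>0$ satisfy $\mu\ge200(\nu L+\rho L^2)$.
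\begin{itemize}
\item[{\rm (a)}] The function $c$ is $C^2$ on $U$. The norms of $\nabla c$ and
$\nabla^2c$, and the Lipschitz constant of $\nabla^2c$, are at most $L$.
\item[{\rm (b)}] The set $G\subset\gph\partial h$ is closed, and all pairs
$(u,v),(u',v')\in G$ satisfy $|v|\le\nu$ and
\begin{equation} \label{preg}
h(u')\ge h(u)+\ip{v}{u'-u}-\frac{\rho}{2}|u'-u|^2 .
\end{equation}
The set $\Gamma=\{(u,v,h(u)):(u,v)\in G\}$ is semi-algebraic.
\item[{\rm (c)}] For each $x\in U$, solving the subproblem provides vectors
$d(x)$ and $v(x)$ such that, with $\hat c(x)=c(x)+\nabla c(x)d(x)$,
\[
\big(\hat c(x),v(x)\big)\in G,\qquad \nabla c(x)^*v(x)+\mu d(x)=0 .
\]
\end{itemize}
\end{assumption}

If $h$ is convex, semi-algebraic and $\nu$-Lipschitz, like the $\ell_1$ norm,
the nuclear norm or the maximum eigenvalue, we can take $G=\gph\partial h$ and
$\rho=0$. Section~\ref{sec:growth} verifies the assumption for extended-valued
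and nonconvex $h$ under condition (\ref{cq}). The function $c$ need not be
semi-algebraic or analytic.

We call $\bar x\in U$ {\em critical} if it has a multiplier in $G$, meaning a
vector $\bar v$ with $(c(\bar x),\bar v)\in G$ and
$\nabla c(\bar x)^*\bar v=0$. The {\em complexity} of $\Gamma$ is a bound on
the number and degrees of the polynomials describing it. A constant is
{\em uniform} if it depends only on this complexity and on
$n,m,L,\nu,\rho,\mu$.

With each point $x$ we associate the next iterate, the step length, the
subproblem value, and an approximate gradient of that value:
\begin{align*}
x^+&=x+d(x), & e(x)&=h\big(\hat c(x)\big)+\frac{\mu}{2}|d(x)|^2,\\
\delta(x)&=|d(x)|, & g(x)&=\nabla c(x^+)^*v(x).
\end{align*}
The plain iteration $x\leftarrow x^+$ converges linearly under an error bound
of the following standard kind (see \cite{DL18}).

\begin{assumption} \label{eb}
There are numbers $F^*$ and $\kappa\ge1$ such that
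\[
0\le e(x)-F^*\le\kappa\mu\,\delta(x)^2\quad\mbox{for all } x\in U.
\]
\end{assumption}

Our main result, Theorem~\ref{main}, says that under the same hypothesis we
can reach accuracy $\epsilon$ with $C\log\log(1/\epsilon)$ subproblems. The
method knows nothing about the structure of $h$. The constant $C$ does not
involve the smallest positive multiplier or slack, a gap between eigenvalues,
or the conditioning of the active gradients.

The central idea is as follows. If $e-F^*$ were homogeneous of degree two about
a solution $\bar x$, with gradient $g$, then Euler's identity would read
$\ip{g(w)}{w-\bar x}=2(e(w)-F^*)$. This relation is linear in the unknown pair
$(\bar x,F^*)$.

\begin{definition}
The {\bf Euler equation} at a point $w$ is the linear equation $\ell_w(z,t)=0$
in the unknown $(z,t)\in\R^n\times\R$, where
\[
\ell_w(z,t)=\ip{g(w)}{w-z}-2\big(e(w)-t\big).
\]
\end{definition}

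We prove that a solution nearly satisfies all nearby Euler equations, whichever
constraints are active in the corresponding subproblems, except on a uniformly
bounded number of short ranges of distance. Some structural hypothesis on $h$
is unavoidable. When $c$ is the identity and $h$ is merely convex, $e$ can be
any convex function with $\mu$-Lipschitz gradient, and the classical lower
bound of order $\log(1/\epsilon)$ for strongly convex minimization in fixed
dimension applies \cite{NY83}.

For nonlinear programs with nonunique multipliers, superlinear methods are
known under a second-order sufficient condition at one or all multipliers
\cite{IS04,Wri03}, or under an error bound for the primal-dual system
\cite{FFH14}. Assuming only the Mangasarian-Fromovitz condition and quadratic
growth, Anitescu obtained linear convergence from quadratic programs
\cite{Ani00}, and order $3/2$ from subproblems with possibly nonconvex
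quadratic constraints \cite{Ani02}. For nonpolyhedral $h$, Newton methods based
on identification assume partial smoothness and nondegeneracy \cite{BIM23} or,
in semidefinite programming, second-order sufficiency and the strict Robinson
condition \cite{BDFL26}. Without strict complementarity, the identification
results of \cite{DILY26,FMP18} locate the iterates in a union of manifolds.

The closest earlier work is that of Charisopoulos and Davis \cite{CD24}. They
minimize a sharp, Lipschitz, semismooth function with known optimal value
superlinearly, by projecting onto a growing system of linear equations, and our
inner loop is modeled on theirs. In our setting the optimal value is unknown,
the objective need not be sharp, no generalized derivative of $d(\cdot)$ is
available, and we seek a bound valid for a whole class of problems. Euler's
identity was used as a linear equation for the minimizer, in smooth
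unconstrained optimization, by Jacobson and Oksman \cite{JO72}. Asymptotic
relations of Euler type for a fixed tame function appear in
\cite{BDL09,KMP00}. The new ingredients here are the uniform estimate for
composite problems in Theorem~\ref{euler}, and a method that exploits it
without knowing where it holds.

After dividing $h$ by $\mu$, we assume in Sections~\ref{sec:euler}
and~\ref{sec:main} that
\[
\mu=1,\qquad \beta:=\nu L+\rho L^2\le\frac1{200}.
\]

\section{The Euler equation} \label{sec:euler}

We begin with a descent estimate.

\begin{lemma} \label{descent}
If $x,x^+\in U$, then $|g(x)|\le(1+\beta)\delta(x)$ and
\[
e(x)-e(x^+)\ge\Big(\frac12-\beta\Big)\big(\delta(x)^2+\delta(x^+)^2\big).
\]
\end{lemma}
\begin{proof}
Write $\delta=\delta(x)\le1$ and $\delta_+=\delta(x^+)$. The first claim
follows from the equation $g(x)+d(x)=(\nabla c(x^+)-\nabla c(x))^*v(x)$. Next,
\[
\hat c(x)-\hat c(x^+)=r-\nabla c(x^+)d(x^+),\qquad\mbox{where } |r|\le L\delta^2/2 .
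\]
Applying (\ref{preg}) at the pair $(\hat c(x^+),v(x^+))$, and using
$\nabla c(x^+)^*v(x^+)=-d(x^+)$, we obtain
\[
h\big(\hat c(x)\big)-h\big(\hat c(x^+)\big)\ge
\delta_+^2-\frac{\nu L}{2}\delta^2-\rho L^2(\delta^2+\delta_+^2).
\]
Now add $(\delta^2-\delta_+^2)/2$ to both sides.
\end{proof}

Fix a critical point $\bar x$ with multiplier $\bar v$. By translations, which
preserve the complexity of $\Gamma$, we can suppose $\bar x=0$, $c(\bar x)=0$
and $h(0)=0$. Write $A=\nabla c(0)$ and $H=\nabla^2c(0)$, and let $H_v$ denote
the Hessian of $\ip{v}{c(\cdot)}$ at $0$.

Since $c$ is not semi-algebraic, we treat its Taylor remainders as free
variables. A {\em configuration of size} $s\in[0,1]$ is a tuple $(y,a,B,d,v)$
with
\[
|y|=s,\qquad |a|\le Ls^3,\qquad |B|\le Ls^2,
\]
such that the matrix and vector
\[
J=A+H[y,\cdot]+B,\qquad u=Ay+\tfrac12H[y,y]+a+Jd
\]
satisfy $(u,v)\in G$ and $J^*v+d=0$. Its {\em value} is $E=h(u)+|d|^2/2$. By
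Taylor's theorem, each $x\in U$ gives a configuration with $y=x$, $d=d(x)$,
$v=v(x)$ and $E=e(x)$.

\begin{lemma} \label{calm}
Every configuration of size $s$ satisfies $|d|\le2s$ and $|E|\le2s^2$. In
particular, for any critical point $\bar x$ and any $x\in U$,
\[
\delta(x)\le2|x-\bar x|,\qquad |e(x)-F(\bar x)|\le2|x-\bar x|^2 .
\]
\end{lemma}
\begin{proof}
Let $\sigma=s+|d|$. We have $u=J(y+d)+r$, where $r=-\frac12H[y,y]+a-By$, so
\[
|r|\le3Ls^2,\qquad |J|\le3L,\qquad |u|\le6L\sigma,\qquad |J^*\bar v|\le2\nu Ls .
\]
Inequality (\ref{preg}), applied in both directions to $(0,\bar v)$ and
$(u,v)$, gives
\[
\ip{\bar v}{u}-\frac\rho2|u|^2\le h(u)\le\ip{v}{u}+\frac\rho2|u|^2,
\]
and therefore
\begin{equation} \label{sandwich}
-18\beta\sigma^2\le h(u)\le-\ip{d}{y+d}+18\beta\sigma^2 .
\end{equation}
Thus $|d|(|d|-s)\le0.18\,\sigma^2$. If $|d|>2s$, the left side would exceed
$\frac29\sigma^2$. Hence $|d|\le2s$ and $18\beta\sigma^2\le s^2$. Since
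$-\ip dy-|d|^2/2\le s^2/2$, the bound on $E$ follows from (\ref{sandwich}).
\end{proof}

By the {\em ratio} of an interval with endpoints $0<s_1\le s_2$ we mean
$s_2/s_1$. The next proof uses standard facts about semi-algebraic families
\cite{DM96}: quantifier elimination, semi-algebraic selection, uniform bounds
on the number of components and of monotone $C^1$ pieces, and the polynomial
growth of semi-algebraic functions of one variable.

\begin{theorem} \label{euler}
Under Assumption~\ref{blanket}, there is a uniform constant $N$ with the
following property. For any critical point $\bar x$ and any
$\eta\in(0,\frac12]$, there is a set $\Sigma(\bar x,\eta)\subset(0,1]$,
consisting of at most $N$ intervals of ratio at most $\eta^{-N}$, such that
\[
\big|\ell_x\big(\bar x,F(\bar x)\big)\big|\le\eta R^2
\]
whenever $R\in(0,1]\setminus\Sigma(\bar x,\eta)$, $|x-\bar x|\le R$, and
$x,x^+\in U$. Furthermore, there is a number $\gamma\in(0,1]$ such that
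\begin{equation} \label{order}
\ell_x\big(\bar x,F(\bar x)\big)=O(|x-\bar x|^{2+\gamma})
\quad\mbox{as } x\to\bar x .
\end{equation}
\end{theorem}
\begin{proof}
Translate as above. For a configuration of size $s>0$, define
\[
\hat g=-d+H_vd,\qquad \Delta=\ip{\hat g}{y}-2E .
\]
Let $D(s)$ be the supremum of $|\Delta|/s^2$ over all configurations of size
$s$, or zero if there are none. Lemma~\ref{calm} gives $|\hat g|\le3s$ and
$D(s)\le7$. For the configuration arising from a point $x$ with $x^+\in U$,
Taylor's theorem gives $|g(x)-\hat g|\le6\nu Ls^2$, so
\begin{equation} \label{defect}
|\ell_x(0,0)|\le D(s)s^2+s^3,\qquad s=|x|.
\end{equation}

The function $D$ is determined by the data $\pi=(\Gamma,A,H)$. We represent
$\Gamma$ by the coefficients of its defining polynomials and one of finitely
many Boolean formulas. Let $\pi$ range over all data of the given complexity
that satisfy Assumption~\ref{blanket}(b), the bounds $|A|,|H|\le L$, and the
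condition that $(0,\bar v,0)\in\Gamma$ for some $\bar v\in N(A^*)$. This
parameter set is semi-algebraic, and $D$ is semi-algebraic jointly in
$(\pi,s)$. The proof of Lemma~\ref{calm} applies to every such $\pi$.

We claim that there is a uniform constant $C_0$ with
\begin{equation} \label{integral}
\int_0^1D(s)\,\frac{ds}{s}\le C_0\quad\mbox{for all }\pi .
\end{equation}
Wherever $D(s)>0$, select a configuration of size $s$ with
$|\Delta|\ge\frac12D(s)s^2$, semi-algebraically in $(\pi,s)$. The functions
\[
\omega=y/s,\qquad \xi=E/s^2,\qquad \tilde a=a/s^3,\qquad \tilde B=B/s^2
\]
are uniformly bounded. For each $\pi$, the set $\{s:D(s)>0\}$ splits into a
uniformly bounded number of points and open intervals, on each of which every
component of $\omega,\xi,\tilde a,\tilde B,d,v$ is $C^1$ and monotone.

Consider one of these intervals, and denote derivatives in $s$ by primes. By
(\ref{preg}), the function
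\[
\tau\mapsto h\big(u(\tau)\big)-\ip{v(s)}{u(\tau)}+\frac\rho2|u(\tau)-u(s)|^2
\]
is minimized at $\tau=s$, so $(h\circ u)'=\ip{v}{u'}$. We have
\[
u'=Jy'-By'+a'+H[y',d]+B'd+Jd' .
\]
Since $J^*v=-d$, the terms involving $d'$ cancel from $E'$, leaving
\[
E'=\ip{\hat g}{y'}+\ip{v}{a'-By'+B'd}.
\]
Multiply by $s$, and substitute $sE'=2E+s^3\xi'$ and $sy'=y+s^2\omega'$. The
result is
\[
\Delta=s^3\xi'-s^2\ip{\hat g}{\omega'}-s\ip{v}{a'-By'+B'd}.
\]
Using $|\hat g|\le3s$, $|d|\le2s$ and $s\le1$, we deduce
\[
\frac{D(s)}{s}\le C_1\big(1+|\xi'|+|\omega'|+|\tilde a'|+|\tilde B'|\big)
\]
for a uniform constant $C_1$. The variation of a monotone function is at most
the length of its range, so integration proves (\ref{integral}).

We next sharpen (\ref{integral}) to a power law. For $\eta>0$, let
$\Lambda(\eta)$ be the supremum, over all $\pi$, of the ratios of closed
intervals on which $D\ge\eta$, with $\Lambda(\eta)=1$ if there are none. By
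(\ref{integral}), $\Lambda(\eta)\le\exp(C_0/\eta)$. Thus $\Lambda$ is a finite,
nonincreasing, semi-algebraic function. Consequently
$\Lambda(\eta)\le\eta^{-N_1}$ for all $\eta\le\frac12$, where $N_1$ is
uniform. Moreover, the number of components of $\{s:D(s)\ge\eta\}$ is bounded
independently of $\pi$ and $\eta$.

Given $\eta$, put $\eta_1=\eta/8$, and let $\Sigma(\bar x,\eta)$ consist of
those $R\in(0,1]$ for which either $R>\eta_1$ or the interval $[\eta_1R,R]$
meets $\{s:D(s)\ge\eta_1\}$. This set is a union of a uniformly bounded number
of intervals of ratio at most $\eta_1^{-N_1-1}$, so it has the required form.
Suppose $R$ lies outside it. For $\eta_1R\le s\le R$, the right side of
(\ref{defect}) is at most $2\eta_1R^2$. For $0<s<\eta_1R$, it is at most
$8\eta_1^2R^2$. Both bounds are at most $\eta R^2$, and the case $x=\bar x$ is
covered by Lemma~\ref{calm}.

Finally, for fixed $\pi$ the function $D$ is monotone near zero, so it tends to
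zero by (\ref{integral}). Being semi-algebraic, it is $O(s^\gamma)$ for some
$\gamma\in(0,1]$, and (\ref{order}) follows from (\ref{defect}).
\end{proof}

\section{Main result} \label{sec:main}

A candidate pair $(z,t)$ that is far from critical always violates one of two
Euler equations that we can compute.

\begin{lemma} \label{violate}
If $z,z^+,(z^+)^+\in U$, then for every $t\in\R$,
\[
\max\big\{|\ell_z(z,t)|,\,|\ell_{z^+}(z,t)|\big\}\ge\frac15\delta(z)^2 .
\]
\end{lemma}
\begin{proof}
With $\delta=\delta(z)$ and $\delta_+=\delta(z^+)$, Lemma~\ref{descent} gives
\begin{align*}
\ell_{z^+}(z,t)-\ell_z(z,t)&=\ip{g(z^+)}{d(z)}+2\big(e(z)-e(z^+)\big)\\
&\ge-(1+\beta)\delta\delta_++(1-2\beta)(\delta^2+\delta_+^2)\ \ge\ \tfrac25\delta^2,
\end{align*}
and the result follows.
\end{proof}

The following procedure tries to reduce the step length by a factor
$\theta\in(0,1)$ while moving a distance at most $K\delta(x)$. The parameter
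$K\ge1$ is fixed throughout.

\medskip\noindent
{\bf Attempt$(x,\theta)$.} Put $\delta=\delta(x)$, $p_0=(x,e(x))$ and
$V_0=\R^n\times\R$, with the norm $\|(z,t)\|=(|z|^2+t^2/\delta^2)^{1/2}$. For
$j=0,1,\ldots,n+1$:
\begin{enumerate}
\item If $V_j$ is empty, {\em fail}. Otherwise let $p_j=(z_j,t_j)$ be the point
of $V_j$ nearest to $p_0$. If $|z_j-x|>K\delta$, {\em fail}.
\item If $\delta(z_j)\le\theta\delta$, {\em succeed} and return $z_j$.
\item Choose $w\in\{z_j,z_j^+\}$ to maximize $|\ell_w(p_j)|$, and put
$V_{j+1}=\{p\in V_j:\ell_w(p)=0\}$.
\end{enumerate}
If the loop ends without success, {\em fail}.
\medskip

An attempt solves at most $2n+4$ subproblems, and its projections take $O(n^3)$
arithmetic operations in total.

\begin{lemma} \label{attempt}
Consider an attempt with $0<6K\delta\le1$, in which $z_j$, $z_j^+$ and
$(z_j^+)^+$ lie in $U$ whenever $z_j$ passes Step~1. Let $\bar x$ be a critical
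point, and put
\[
\bar p=\big(\bar x,F(\bar x)\big),\qquad
\eta=\Big(\frac{\theta^2}{360K^2}\Big)^{n+2}.
\]
If $\|\bar p-p_0\|\le K\delta/2$ and $6K\delta\notin\Sigma(\bar x,\eta)$, then
the attempt succeeds.
\end{lemma}
\begin{proof}
Any $z_j$ passing Step~1 lies within $2K\delta$ of $\bar x$. By
Lemmas~\ref{descent} and~\ref{calm}, the point $w$ in Step~3 then lies within
$6K\delta$ of $\bar x$, and $|g(w)|\le13K\delta$.

Measure distances in units of $K\delta$, and the values of $\ell_w$ in units of
$(K\delta)^2$. Then $\|\bar p-p_0\|\le\frac12$, and the function $\ell_w$
chosen in Step~3 is $15$-Lipschitz. Theorem~\ref{euler} and
Lemma~\ref{violate} give
\[
|\ell_w(\bar p)|\le36\eta,\qquad |\ell_w(p_j)|\ge\tau:=\frac{\theta^2}{5K^2}.
\]
Since $\eta=(\tau/72)^{n+2}$, we have $36\eta(16/\tau)^j\le\tau/2$ for all
$j\le n+1$.

Suppose the attempt does not succeed. We show by induction on $j\le n+1$ that
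round $j$ is reached, that $V_j$ is an affine subspace of codimension $j$, and
that
\[
\zeta_j:=36\eta+15\,\dist(\bar p,V_j)\le36\eta(16/\tau)^j .
\]
This is clear for $j=0$. Assume it for $j$, and let $\bar p_j$ be the
projection of $\bar p$ onto $V_j$. Then
$\|p_j-p_0\|\le\|\bar p_j-p_0\|\le\frac12+\zeta_j\le1$, so Step~1 is passed
and we reach Step~3. Projections are nonexpansive, so
\begin{equation} \label{slope}
\|p_j-\bar p_j\|\le\tfrac12,\qquad
|\ell_w(\bar p_j)|\le\zeta_j\le\tau/2,\qquad |\ell_w(p_j)|\ge\tau .
\end{equation}
The restriction of $\ell_w$ to $V_j$ therefore has slope at least $\tau$. Hence
$V_{j+1}$ has codimension $j+1$, and
$\dist(\bar p_j,V_{j+1})\le\zeta_j/\tau$. It follows that
$\zeta_{j+1}\le\zeta_j+15\zeta_j/\tau\le16\zeta_j/\tau$, completing the
induction.

For $j=n+1$, however, the set $V_j$ is a single point, which contradicts
(\ref{slope}).
\end{proof}

When an attempt fails, we fall back on the plain iteration, whose behavior is
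familiar.

\begin{lemma} \label{plain}
Suppose Assumptions~\ref{blanket} and~\ref{eb} hold, and $U$ contains the
closed ball of radius $9\kappa^2\delta(x)$ about $x$. Then the plain iteration
from $x$ stays in this ball, converges to a critical point, and reduces the
step length by a factor of $16$ within $2+\frac52\kappa\ln(640\kappa)$ steps.
\end{lemma}
\begin{proof}
Let $\delta_j$ and $\phi_j$ be the values of $\delta$ and $e-F^*$ at the $j$th
iterate, and put $q=1-2/(5\kappa)$. If the iterates up to index $j\ge1$ lie in
$U$, then Lemma~\ref{descent} gives
$\frac25(\delta_i^2+\delta_{i+1}^2)\le\phi_i-\phi_{i+1}$ for $i<j$. Hence
$\phi_{i+1}\le q\phi_i$, and
\[
\delta_j^2\le\tfrac52\phi_{j-1}\le\tfrac52\kappa q^{j-1}\delta_0^2 .
\]
The resulting bounds on the step lengths sum to at most
$(1+5\kappa\sqrt{5\kappa/2})\,\delta_0\le9\kappa^2\delta_0$. By induction the
iterates stay in the ball, and they converge at the stated rate. The limit is
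critical because $G$ is closed and the multipliers are bounded.
\end{proof}

The method raises its target after each success and lowers it after each
failure.

\medskip\noindent
{\bf Algorithm.} Start from a point $x_0$, at level $i_0=2$. For
$k=0,1,\ldots$, stop if $\delta(x_k)=0$. Otherwise run Attempt$(x_k,\theta)$
with $\theta=2^{-2^{i_k}}$.
\begin{itemize}
\item If it succeeds, let $x_{k+1}$ be the point returned, and put
$i_{k+1}=i_k+1$.
\item If it fails, run the plain iteration from $x_k$ until it reaches a point
$x_{k+1}$ with $\delta(x_{k+1})\le\delta(x_k)/16$, and put
$i_{k+1}=\max\{2,i_k-1\}$.
\end{itemize}
\medskip

We can now state the main result. From here on, $\log$ has base two.

\begin{theorem} \label{main}
Suppose Assumptions~\ref{blanket} and~\ref{eb} hold, and let $K\ge30\kappa^2$.
There is a constant $C$, depending only on the complexity of $\Gamma$ and on
$n,m,L,\nu,\rho,\mu,\kappa,K$, with the following property. If $U$ contains
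the closed ball of radius $20K\delta(x_0)$ about $x_0$, then the iterates
converge to a critical point $\bar x$ with $F(\bar x)=F^*$. For every
$\epsilon\in(0,\frac14]$, after solving at most
\[
C\log\log(1/\epsilon)
\]
subproblems, the algorithm reaches an iterate satisfying
\[
\delta(x_k)\le\epsilon\,\delta(x_0)\quad\mbox{and}\quad
|x_k-\bar x|\le2K\epsilon\,\delta(x_0).
\]
\end{theorem}
\begin{proof}
Write $\delta_k=\delta(x_k)$. We first check that the algorithm stays in $U$.
By Lemma~\ref{plain}, some critical point $x^\circ$ lies within
$9\kappa^2\delta_0\le0.3K\delta_0$ of $x_0$. The same lemma and the tests in
the attempt show that each completed iteration satisfies
\begin{equation} \label{moves}
\delta_{k+1}\le\delta_k/16,\qquad |x_{k+1}-x_k|\le K\delta_k .
\end{equation}
Inductively, every plain iterate and every point $z_j$ passing Step~1 lies
within $\frac{16}{15}K\delta_0$ of $x_0$, and so within $2K\delta_0$ of
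$x^\circ$. By Lemma~\ref{calm}, the points $z_j^+$ and $(z_j^+)^+$ lie within
$18K\delta_0$ of $x^\circ$, and hence in $U$.

By (\ref{moves}), the iterates converge to a point $\bar x$ (the last iterate,
if the algorithm stops), and $|x_k-\bar x|\le2K\delta_k$. This point is
critical, as in Lemma~\ref{plain}. Lemma~\ref{calm} and Assumption~\ref{eb}
give $F(\bar x)=\lim_ke(x_k)=F^*$. We analyze every attempt relative to this
one point.

Suppose the attempt at iteration $k$ fails. Then $x_{k+1}$ comes from the plain
iteration, so
\[
|x_k-\bar x|\le9\kappa^2\delta_k+\frac{K}{15}\delta_k,\qquad
|e(x_k)-F(\bar x)|\le\kappa\delta_k^2 .
\]
In the notation of Lemma~\ref{attempt}, we therefore have
\[
\|\bar p-p_0\|\le(10\kappa^2+K/15)\delta_k\le K\delta_k/2 .
\]
By that lemma, a failure at level $i$ implies
\begin{equation} \label{failure}
6K\delta_k\in\Sigma(\bar x,\eta_i),\qquad\mbox{where }
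\eta_i=\Big(\frac{2^{-2^{i+1}}}{360K^2}\Big)^{n+2}.
\end{equation}
Notice that $\log(1/\eta_i)\le C_22^i$, with $C_2$ depending only on $n$ and
$K$.

Now let $k<k'$ be two failures at the same level $i$. If $i\ge3$, the level
drops after iteration $k$, and it can return to $i$ only through a success at
level $i-1$. Hence
\[
\log(\delta_k/\delta_{k'})\ge2^{i-1}.
\]
For $i=2$ this inequality follows from (\ref{moves}). Each interval of
$\Sigma(\bar x,\eta_i)$ has ratio with logarithm at most $NC_22^i$. By
(\ref{failure}), there are thus at most
\[
C_3:=N(1+2NC_2)
\]
failures at each level, over the entire run.

Put $I=1+\log\log(1/\epsilon)$. Reaching a level $i\ge3$ requires a success at
level $i-1$, so $i_k\le I$ as long as $\delta_k>\epsilon\delta_0$. These
iterations include at most $C_3I$ failures. Each success raises the level by
one, and each failure lowers it by at most one, so they include at most
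$C_3I+I$ successes. Finally, by Lemma~\ref{plain}, each iteration solves
$O(n+\kappa\log(2\kappa))$ subproblems. The result follows.
\end{proof}

The vectors $x_k$, $\hat c(x_k)$ and $v(x_k)$ satisfy the criticality
conditions with error $O(\delta_k)$. If the activity is of interest for its own
sake, we can therefore recover it afterwards. Under condition (\ref{cq}), any
tolerance $\epsilon$ required by the identification theorem of \cite{LW11} is
met after $O(\log\log(1/\epsilon))$ subproblems.

\section{Quadratic growth} \label{sec:growth}

We next derive our two assumptions from transversality and growth. As in
\cite{LW11}, the function $h$ is {\em prox-regular} at $\bar c$ if $h(\bar c)$
is finite and the projection onto $\epi h$ is single-valued near
$(\bar c,h(\bar c))$. Lower semicontinuous convex functions have this property
throughout their domains.

\begin{corollary} \label{growth}
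Suppose that $h$ is semi-algebraic and prox-regular at $\bar c=c(\bar x)$, that
$c$ has a Lipschitz second derivative near $\bar x$, and that the
transversality condition (\ref{cq}) holds. Suppose also that, for some
$\alpha>0$, one of the following conditions holds.
\begin{itemize}
\item[{\rm (i)}] $F(x)\ge F(\bar x)+\alpha|x-\bar x|^2$ for all $x$ near
$\bar x$.
\item[{\rm (ii)}] The functions $h$ and $F$ are convex, $\bar x$ lies in the
set $S$ of minimizers of $F$, and $F(x)\ge F(\bar x)+\alpha\,\dist(x,S)^2$ for
all $x$ near $\bar x$.
\end{itemize}
Then, for every sufficiently large $\mu$, Assumptions~\ref{blanket}
and~\ref{eb} hold on a ball about $\bar x$, with $F^*=F(\bar x)$ and with
$d(x)$ a local minimizer of (\ref{pls}). For every sufficiently large $K$,
Theorem~\ref{main} therefore applies to all starting points close to $\bar x$.
\end{corollary}
\begin{proof}
We use the following facts from \cite[Sections~2 and~6]{LW11} (see also
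\cite{LW16}). The set of multipliers at $\bar x$ is nonempty and compact. For
each sufficiently large $\mu$ and all $x$ near $\bar x$, the subproblem has a
local minimizer $d(x)=O(|x-\bar x|)$ with a multiplier $v(x)$, and
$h(\hat c(x))\to h(\bar c)$ as $x\to\bar x$.

The vectors $v(x)$ remain bounded, since otherwise a limit of $v(x)/|v(x)|$
would violate (\ref{cq}). Their cluster points are multipliers at $\bar x$. Fix
$\nu$ larger than the norm of every such multiplier and, for a small $r>0$,
define
\[
G=\big\{(u,v)\in\gph\partial h:\
|u-\bar c|\le r,\ |h(u)-h(\bar c)|\le r,\ |v|\le\nu\big\}.
\]
Then $\Gamma$ is semi-algebraic, and Assumption~\ref{blanket}(c) holds near
$\bar x$.

Prox-regularity of the epigraph \cite[Theorem~1.3]{PRT00} provides a number
$\rho_0$, independent of small $r$, such that
\[
t'-h(u)\ge\ip{v}{u'-u}-\rho_0\big(|u'-u|^2+|t'-h(u)|^2\big)
\]
for all $(u,v)\in G$ and all $(u',t')\in\epi h$ near $(\bar c,h(\bar c))$.
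Applying this inequality in both directions to two pairs in $G$ shows that
$|h(u')-h(u)|\le(2\nu+1)|u'-u|$ when $r$ is small, and (\ref{preg}) follows.
To see that $G$ is closed, let $(u_j,v_j)\in G$ converge to $(u,v)$, with
$h(u_j)\to t\ge h(u)$. If $t>h(u)$, the inequality would fail in the limit for
$u'=u$ and $t'$ slightly below $t$. Hence $t=h(u)$, and $(u,v)\in G$. The
numbers $L,\nu,\rho$ do not depend on $\mu$, so Assumption~\ref{blanket} holds
for large $\mu$.

Condition (\ref{cq}) also implies metric regularity \cite[Example~9.44]{RW98}:
there is a number $M$ such that
\[
\dist\big((z,t),\epi F\big)\le M\,\dist\big((c(z),t),\epi h\big)
\]
for all $(z,t)$ near $(\bar x,F(\bar x))$. Take $z=x^+$ and $t=h(\hat c(x))$,
and write $\delta=\delta(x)$. The right side is then at most $ML\delta^2/2$.
For $\mu\ge2ML$ and $x$ near $\bar x$, we obtain a point $x'$ with
\begin{equation} \label{restore}
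|x'-x|\le2\delta,\qquad F(x')\le e(x)-\frac\mu4\delta^2 .
\end{equation}
In particular, $\phi:=e(x)-F(\bar x)\ge0$. It remains to bound $\phi$ above.
Normalize $\mu=1$ again, rescaling $\alpha$ accordingly.

In case (i), inequality (\ref{restore}) gives $\phi\ge\alpha_0|x-\bar x|^2$ for
some $\alpha_0>0$. Together with (\ref{order}) and Lemma~\ref{descent}, this
shows that, for $x$ near $\bar x$,
\begin{equation} \label{coercive}
\ip{g(x)}{x-\bar x}\ge\alpha_0|x-\bar x|^2,\qquad
|x-\bar x|\le\frac{2}{\alpha_0}\delta(x).
\end{equation}
Lemma~\ref{calm} now gives $\phi\le8\delta^2/\alpha_0^2$.

In case (ii), let $\hat x$ be the point of $S$ nearest to $x'$, and put
$\lambda=\min\{1,\alpha\}$ and $z=x'+\lambda(\hat x-x')$. Growth and
(\ref{restore}) give $|z-x|\le2\delta+\sqrt{\lambda\phi}$. By convexity of $F$,
and then by the subgradient inequality for $h$ at $\hat c(x)$,
\[
e(x)-\lambda\phi\ \ge\ F(z)\ \ge\ e(x)-\delta|z-x|-\frac\beta2|z-x|^2 .
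\]
Therefore
$\lambda\phi\le\delta(2\delta+\sqrt{\lambda\phi})+\beta(4\delta^2+\lambda\phi)$,
whence $\phi\le6\delta^2/\lambda$.
\end{proof}

In case (i), the ball on which Assumption~\ref{eb} holds depends on the
problem, as it must, since a nonconvex function may have other critical points
nearby. In the convex case we can be explicit.

\begin{Exa}[Maximum eigenvalue]
{\rm
Let $h$ be convex, semi-algebraic and $\nu$-Lipschitz, let $F$ be convex, and
let $\mu\ge200\nu L$. Suppose that Assumption~\ref{blanket}(a) and the growth
condition in (ii) hold on a ball about $\bar x$ of diameter at most one. In the
proof above we can take $x'=x^+$. By Lemma~\ref{calm}, both assumptions then
hold on the concentric ball with one third of the radius, and
$\kappa=6\max\{1,\mu/\alpha\}$.

In particular, consider $h=\lambda_{\max}$ on symmetric matrices of a fixed
size, so that $\nu=1$. A single constant $C$ in Theorem~\ref{main} serves all
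such problems with given $n$, $L$, $\alpha$ and $\mu$. It is unaffected by the
multiplicity of the largest eigenvalue at the solution, the gap below that
eigenvalue, and the ranks of the multipliers.
}
\end{Exa}

\section{Classical nonlinear programming} \label{sec:nlp}

At a minimizer satisfying condition (i) of Corollary~\ref{growth}, a shorter
procedure gives a definite order of convergence. We keep the normalization
$\mu=1$.

\medskip\noindent
{\bf Short cycle.} Put $w_0=x$. For $j=1,\ldots,n$, choose a unit vector $q_j$
orthogonal to $g(w_i)-g(w_0)$ for all $i<j$, and put $w_j=x+K\delta(x)q_j$.
Solve the $n+1$ Euler equations $\ell_{w_j}(z,t)=0$, and return $z$.
\medskip

\begin{theorem} \label{short}
In case {\rm (i)} of Corollary~\ref{growth}, let $K$ be sufficiently large.
Then, for all $x\ne\bar x$ near $\bar x$, the equations in the short cycle have
a unique solution, and
\[
|z-\bar x|=O(|x-\bar x|^{1+\gamma}),
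\]
where $\gamma$ is the exponent in (\ref{order}). If $h$ is a polyhedral convex
function, we can take $\gamma=1$.
\end{theorem}
\begin{proof}
Put $\delta=\delta(x)$, $\kappa_1=2/\alpha_0$ and $b_j=g(w_j)-g(w_0)$. We have
$|x-\bar x|\le\kappa_1\delta$, and $|g(w)|\le3|w-\bar x|$ for $w$ near
$\bar x$. For $K>\kappa_1$, inequality (\ref{coercive}) gives
\begin{align*}
K\delta\ip{g(w_j)}{q_j}&=\ip{g(w_j)}{w_j-\bar x}-\ip{g(w_j)}{x-\bar x}\\
&\ge\big(\alpha_0(K-\kappa_1)^2-3\kappa_1(K+\kappa_1)\big)\delta^2 .
\end{align*}
Since $|g(w_0)|\le2\delta$, we deduce $\ip{b_j}{q_j}\ge\delta$ once $K$ is
large. Each $b_j$ thus has norm $O(\delta)$ and lies at distance at least
$\delta$ from the span of its predecessors. The matrix with rows $b_j$
therefore has an inverse of norm $O(1/\delta)$.

Subtracting the equation at $w_0$ from the others eliminates $t$, so the
solution is unique. By (\ref{order}), it satisfies
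$\ip{b_j}{z-\bar x}=O(\delta^{2+\gamma})$ for each $j$. Since
$\delta\le2|x-\bar x|$, the first claim follows.

Now let $h$ be polyhedral, and consider the configuration, of small size $s$,
arising from a point near $\bar x=0$. We have
\[
u=A(y+d)+\tfrac12H[y,y]+H[y,d]+O(s^3),\qquad A^*v=-d-H_vy+O(s^2).
\]
The set $P=\partial h(u)$ is one of finitely many faces of $\partial h(0)$, and
$h(u)=\ip{v'}{u}$ for all $v'\in P$. Since $v\in P$ and $A^*v=O(s)$, the closed
set $A^*P$ contains zero when $s$ is small. Hoffman's error bound then provides
$\tilde v\in P$ with $A^*\tilde v=0$ and $|v-\tilde v|=O(s)$. The equations
$h(u)=\ip{\tilde v}{u}$ and $\ip{v-\tilde v}{u}=0$ give, respectively,
\begin{align*}
h(u)&=\tfrac12\ip{H_vy}{y}+\ip{H_vy}{d}+O(s^3),\\
\ip{d+H_vy}{y+d}&=O(s^3).
\end{align*}
Consequently
\[
\Delta=\ip{-d+H_vd}{y}-2h(u)-|d|^2=-\ip{d+H_vy}{y+d}+O(s^3)=O(s^3).
\]
As $|g(x)-\hat g|=O(s^2)$, estimate (\ref{order}) holds with $\gamma=1$.
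\end{proof}

The nonlinear program
\[
\min\{f(x):p(x)=0,\ q(x)\le0\}
\]
corresponds to $c=(f,p,q)$ and to the polyhedral function $h$ that returns its
first argument when the constraints hold and $+\infty$ otherwise. Condition
(\ref{cq}) is then the Mangasarian-Fromovitz constraint qualification, and
(\ref{pls}) is a strictly convex quadratic program. Under that qualification
and quadratic growth, Theorem~\ref{short} gives Q-quadratic convergence, with
$n+1$ quadratic programs per cycle and no second derivatives or initial
multiplier estimate.

Adding a term $\frac12\ip{d}{Bd}$ with $B$ monotone to the subproblem, as
suggested in \cite{LW11}, cannot achieve the same. The next example is of the
type studied in \cite{Ani00}.

\begin{Exa}
{\rm
Let $h$ be the maximum function on $\R^3$. For $x\in\R^2$ with polar angle
$\psi$, define three quadratic forms by
\[
c_i(x)=|x|^2\cos\big(2\psi+2\pi i/3\big),\qquad i=1,2,3 .
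\]
Then $\max_ic_i(x)\ge|x|^2/2$, $\min_ic_i(x)\le-|x|^2/2$, and
$|\nabla c_i(x)|=2|x|$. Transversality and quadratic growth hold at $\bar x=0$.
Every Lagrangian Hessian has trace zero, so the second-order sufficient
condition fails at every multiplier.

Let $d$ solve the subproblem at $x\ne0$, with any $\mu\ge0$ and any additional
monotone term. Let $v$ be a multiplier, and put $y=x+d$. Optimality implies
$\ip{v}{\nabla c(x)d}\le0$. By homogeneity, $\hat c=-c(x)+\nabla c(x)y$ and
$\nabla c(x)d=2\hat c-\nabla c(x)y$. Since $v$ lies in the unit simplex and
$\ip{v}{\hat c}=\max_i\hat c_i$, we obtain
\[
0\ge2\Big(\frac12|x|^2-2|x||y|\Big)-2|x||y|,
\]
so $|x+d|\ge|x|/6$. No choice of the operators $B$ gives superlinear
convergence. By contrast, direct calculation shows that $\ell_w(0,0)=0$ for
every $w$, so the short cycle finds the solution exactly from three quadratic
programs.
}
\end{Exa}

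Our results are local, and they count exact solutions of (\ref{pls}). The
constant $C$ comes from semi-algebraic geometry. We have not estimated it, and
it may grow rapidly with the dimension, although the algorithm never needs its
value. The proof of Theorem~\ref{euler} applies unchanged to any family of
outer functions definable in a polynomially bounded o-minimal structure
\cite{DM96}, which covers, for example, $\ell_p$ norms with irrational $p$.

\end{document}
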